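# Second Order Selection among Arbitrary Distribution Function Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing improves on the empirical distribution function only at second order, typically by $n^{-4/3}$ in mean integrated squared error. General methods for choosing among $M$ estimators cost $(\log M)/n$, which is more than the whole improvement. We show that this cost drops sharply when each estimator is credited with its smallest gain over a $C^r$ neighborhood of the true distribution, for an integer $r\ge1$.

Suppose that the density is bounded, that the weight function is bounded and compactly supported, and that $\log M\le n^{1/(2r+1)}$. We give a rule that retains a fraction $1-O(1/\log n)$ of the best such gain, computed at a sample size $n(1-o(1))$, less a remainder of order $(\log n)^5(\log M)\,n^{-1-2/(2r+1)}$. Nothing is assumed about the estimators. The rule thins the sample by a random exponential tilt, which is then used to correct a validation criterion.

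For the indicator weight, no procedure can improve the remainder by more than the power of $\log n$. If the neighborhood is reduced to a point, a remainder of order $1/n$ is unavoidable. As a consequence of the upper bound, one estimator asymptotically attains the locally uniform gains of any countable family of estimators, at every rate $n^{-\alpha}$ with $\alpha<1+2/(2r+1)$ and for all $r$ at once.

*AMS subject classification:* Primary 62G05; Secondary 62G20, 62C20.

*Keywords and phrases:* Aggregation; cross-validation; distribution function; exponential tilting; oracle inequality; second order efficiency.

## 1 Introduction

A kernel distribution function estimator (KDFE) has the same leading risk term as the empirical distribution function (EDF). A good bandwidth reduces a risk of order $1/n$ by an amount of order $n^{-4/3}$ (Azzalini, 1981; Reiss, 1981). A rule for choosing among smooth estimators must therefore resolve risk differences much smaller than $1/n$.

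Altman and Léger (1995) examined rules that score an estimator by its distance from a proxy for the unknown distribution function. In the criterion of Sarda (1993) the proxy is the EDF of the same data, and they found that this creates a covariance term as large as the reduction being sought. Computing estimator and proxy from disjoint subsets removes that term. They warned, however, that the remaining cross-product could hide the signal despite having mean zero, and that a reliable proxy takes many observations away from the estimator. They turned instead to a plug-in bandwidth.

Later solutions, from the cross-validation of Bowman, Hall and Prvan (1998) to the adaptive estimators of Golubev and Levit (1996b), also rely on the linear form of the smoother. They do not cover a list containing, say, kernel estimators, thresholded wavelet series and fitted mixtures. General aggregation theory covers such lists, but its optimal remainder is $(\log M)/n$ (Tsybakov, 2003; Lecué, 2006).

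We show that comparison with a proxy can work at second order for arbitrary estimators, provided that the density is bounded and the weight is bounded and compactly supported. Each candidate must be judged by the gain it achieves throughout a small neighborhood of the true distribution. This is how Hájek (1972) dealt with superefficiency at first order, and it costs a KDFE almost nothing when the density is smooth. For $C^r$ neighborhoods and $\log M\le n^{1/(2r+1)}$, the price of selection is $(\log M)\,n^{-1-2/(2r+1)}$, up to a power of $\log n$. Already for $r=1$ this is $(\log M)\,n^{-5/3}$.

The proxy is deliberately made to share the large-scale sampling error of the candidates, which suppresses the cross-product. The covariance that this creates is estimated from a known random perturbation of the sampling distribution. Only a vanishing fraction of the data is withheld from the candidates.

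The procedure and its oracle inequality are in Section 2, and the lower bound is in Section 3. Section 4 treats countable families and second order minimax adaptation. Section 5 discusses related work and limitations. Proofs are collected in the appendix.

## 2 The tilted validation procedure

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let $F_n$ be their EDF. We use the same letter for a distribution and its distribution function, and write $F\varphi=\int\varphi\,dF$. An estimator $T$ assigns to each sample a real function on $\mathbb R$, measurably in the sample and the argument. We assume:

$$W \text{ is measurable},\quad 0\le W\le1,\quad W=0\text{ outside }(0,1]. \tag{A.1}$$

$$F\in\mathcal F_A,\ \text{the class of distributions on }\mathbb R\text{ with density at most }A. \tag{A.2}$$

Any bounded, compactly supported, nonnegative weight satisfies (A.1) after a change of location and scale.

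We use the risk of Sarda and of Altman and Léger,
$$MISE_n(T,F)=E\int (T-F)^2\,W\,dF .$$
For the EDF it equals $V_1(F)/n$, where $V_1(F)=\int F(1-F)W\,dF$. The *gain* of $T$ is
$$G_n(T,F)=V_1(F)/n-MISE_n(T,F). \tag{2.1}$$

For bounded $v$, define the tilted distribution $F_v$ by $dF_v=e^v\,dF/Fe^v$. For an integer $r\ge1$ and $v\in C^r(\mathbb R)$, let $\|v\|_r=\max_{0\le i\le r}\sup|v^{(i)}|$. The *local gain* is
$$G_n^{r,\rho}(T,F)=\inf\{G_n(T,F_v):\|v\|_r\le\rho\}. \tag{2.2}$$

For example, let $\hat F_h(x)=n^{-1}\sum_iK((x-X_i)/h)$, where $K'$ is a symmetric density with compact support. Suppose that $f=F'$ is continuously differentiable. A tilt with $\|v\|_1\le\rho\le1$ changes $f$ and $f'$ by $O(\rho)$ on compact sets. For $h=cn^{-1/3}$, the usual Taylor expansion therefore gives
$$n^{4/3}G_n^{1,\rho}(\hat F_h,F)=V_2c-B_3c^4+O(\rho)+o(1), \tag{2.3}$$
where
$$V_2=2\int uK(u)K'(u)\,du\int f^2W,\qquad B_3=\frac14\Big(\int u^2K'(u)\,du\Big)^2\int (f')^2fW.$$
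For small $\rho$, the local gain of a KDFE is thus essentially its ordinary gain.

Let $T_0,T_1,\dots,T_M$ be any estimators, with $M\ge2$. The first is a default, such as the EDF. Put
$$L=\log n,\quad \varepsilon=1/L,\quad \ell=\lceil n/L\rceil,\quad m=n-3\ell,\quad D=\lceil n^{1/(2r+1)}\rceil,$$
$$\sigma=\frac{1}{LD^{r}},\qquad b=\frac{L^2}{\sqrt n},\qquad \beta=\frac{nD^2}{L^4},\qquad \Delta=\frac{L^5\log M}{nD^2}.$$
Fix a nonincreasing $C^\infty$ function $\psi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $j=1,\dots,D$, let $I_j=((j-1)/D,\,j/D]$ and $\psi_j(x)=\psi(Dx-j+1)$. Thus $\psi_j$ falls from 1 to 0 across $I_j$. The procedure of order $r$ has four steps.

1. **Tilt.** Draw independent $N(0,\sigma^2)$ variables $\theta_1,\dots,\theta_D$, and set $v=\sum_j\theta_j\psi_j$. Independently accept each $X_i$ with probability $\exp\{v(X_i)-\sup v\}$. If fewer than $N=m+2\ell$ are accepted, return $F_n$. Otherwise let $Z_1,\dots,Z_N$ be the first $N$ accepted observations.

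2. **Fit.** Divide these, in order, into subsets of sizes $m,\ell,\ell$, with empirical distributions $Q_1,Q_2,Q_3$. Let $g_k$ be the function $T_k(Z_1,\dots,Z_m)-Q_1$, with its values clipped to $[-b,b]$.

3. **Validate.** Form the proxy
$$\tilde Q(t)=Q_2(t)+(Q_1-Q_2)\psi_j-\frac{\theta_j}{m\sigma^2},\qquad t\in I_j. \tag{2.4}$$
With $Y=Q_1-\tilde Q$, compute the tilted criterion
$$TC(k)=Q_3\big[W\{(1-\varepsilon)g_k^2+2g_kY\}\big]. \tag{2.5}$$

4. **Select.** Draw $\hat k$ with probabilities
$$w_k\propto\exp[-\beta\{TC(k)+3\Delta\,1(k\ne0)\}],$$
and return
$$\hat T=F_n+(1-2\varepsilon)\frac mn\,e^{v}g_{\hat k}. \tag{2.6}$$

For the finitely many $n$ at which these steps are undefined, return $F_n$. The procedure uses neither $A$ nor $\rho$. By Jensen's inequality, averaging $\hat T$ over its randomization gives a nonrandomized estimator with at least the same gain.

**Theorem 1** *Let $r\ge1$ be an integer and let $A,\rho>0$. There are constants $C=C(r,A)$ and $n_0=n_0(r,A,\rho)$ with the following property. Assume (A.1), (A.2), $n\ge n_0$ and $\log M\le n^{1/(2r+1)}$. For arbitrary estimators $T_0,\dots,T_M$, put $\gamma_k=G_m^{r,\rho}(T_k,F)$ and $\gamma_k^+=\max(\gamma_k,0)$. Then*
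$$G_n(\hat T,F)\ \ge\ \gamma_k-\frac{9\gamma_k^+}{\log n}-\frac{C(\log n)^5\log M}{n^{1+2/(2r+1)}},\qquad k=1,\dots,M, \tag{2.7}$$
*and*
$$G_n(\hat T,F)\ \ge\ \gamma_0-\frac{9\gamma_0^+}{\log n}-\frac{C(\log n)^5\log M}{n^{2}}. \tag{2.8}$$

The left side is the true gain of the final estimator, including the effect of selection. If the default is the EDF then $\gamma_0=0$, so (2.8) limits the harm that a list of poor candidates can do.

**Remark 1** Up to a term not involving $k$, the quantity $(1-\varepsilon)TC(k)$ equals
$$\frac1\ell\sum_{i=m+\ell+1}^{N}\big[Q_1(Z_i)+(1-\varepsilon)g_k(Z_i)-\tilde Q(Z_i)\big]^2W(Z_i).$$
This has the form of Sarda's criterion, with a new proxy.

The choice of proxy can be motivated as follows. The proxy $Q_1$ would give the covariance bias found by Altman and Léger. The proxy $Q_2$ would give a cross-product whose typical size for a KDFE is at least $n^{-2/3}n^{-1/2}$, far above $n^{-4/3}$. In (2.4), the proxy follows $Q_1$ from cell to cell and $Q_2$ within cells, which reduces the validation noise by a factor of order $D$. The last term of (2.4) removes the bias due to the part shared with $Q_1$. It does so by an integration by parts in $\theta$ rather than in the data, so the candidates need not be linear, continuous or stable.

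## 3 A lower bound for all procedures

The remainder in (2.7) cannot be substantially reduced. This remains true if we ask for only a fixed fraction of the best local gain, and allow estimators that bear no relation to the candidates.

**Theorem 2** *Let $W$ be the indicator of $(0,1]$, let $r\ge1$ be an integer, and let $0<\kappa\le1$. There are $c>0$ and $n_0$, depending only on $r$ and $\kappa$, with the following property. Let $n\ge n_0$, $1\le m\le n$, $0\le\rho\le1$ and $M\ge2$, and put $d=(1+n\rho^2)^{1/(2r+1)}$. There are estimators $T_1,\dots,T_M$ such that every estimator $T$ satisfies*
$$G_n(T,F)\ \le\ \kappa\max_kG_m^{r,\rho}(T_k,F)-c\,\frac{\min(\log M,d)}{nd^2}$$
*for some $F\in\mathcal F_2$.*

For fixed $\rho>0$ and $\log M\le n^{1/(2r+1)}$, the last term has order $(\log M)\,n^{-1-2/(2r+1)}$. Theorems 1 and 2 therefore identify the optimal remainder to within $(\log n)^5$.

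**Remark 2** When $\rho=0$, the local gain is the ordinary gain and $d=1$. Even with two candidates, every procedure then loses $c/n$ at some $F$. Hence no criterion, however it reuses or divides the sample, has a second order guarantee for arbitrary estimators in terms of their risk at $F$ alone, uniformly over $\mathcal F_2$.

**Remark 3** For a density with $r$ derivatives, balancing the variance reduction $h/n$ against the squared bias $h^{2r+2}$ gives a relative improvement of order $n^{-1/(2r+1)}$. Apart from logarithms, the relative price of selection is the square of this quantity.

## 4 Simultaneous attainment of second order gains

The small remainder in (2.8) allows the procedure of one order to serve as the default for the next. This removes the need to choose $r$.

**Theorem 3** *Assume (A.1), and let $T_1,T_2,\dots$ be any estimators, each defined for all sample sizes. There is a single estimator $T^*$ such that*
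$$\liminf_{n\to\infty}\ n^\alpha\inf_{F\in\mathcal C}G_n(T^*,F)\ \ge\ \liminf_{n\to\infty}\ n^\alpha\inf_{F\in\mathcal C}G_n^{r,\rho}(T_k,F)$$
*for all integers $k,r\ge1$, all $A,\rho>0$, all nonempty $\mathcal C\subset\mathcal F_A$ and all $\alpha<1+2/(2r+1)$. Moreover, for each $A$ and all sufficiently large $n$,*
$$\inf_{F\in\mathcal F_A}G_n(T^*,F)\ge-(\log n)^7/n^2 .$$

Suppose, for instance, that the list contains the KDFEs with $h=cn^{-1/3}$ for all rational $c>0$. By (2.3), at every bounded, continuously differentiable density,
$$\liminf_{n\to\infty} n^{4/3}G_n(T^*,F)\ge\sup_{c>0}\,(V_2c-B_3c^4).$$
The right side is the gain at the asymptotically optimal bandwidth, which the plug-in rule of Altman and Léger estimates. Countably many estimators of any other kind can be added to the list without weakening this conclusion.

The candidates can also be estimators that are only known to exist. Define the minimax gain
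$$\Gamma_n(\mathcal C)=\sup_T\inf_{F\in\mathcal C}G_n(T,F).$$
Call an increasing family $\{\mathcal C_R:R>0\}$ of nonempty classes an *$r$-scale* if:

- each $\mathcal C_R$ is contained in some $\mathcal F_A$;
- whenever $R<R'$, there is $\rho>0$ such that $F\in\mathcal C_R$ and $\|v\|_r\le\rho$ imply $F_v\in\mathcal C_{R'}$.

**Corollary 1** *Assume (A.1). Given countably many scales, each with its own $r$, there is a single estimator $T^*$ with the following property. For each scale and each $\alpha<1+2/(2r+1)$,*
$$\liminf_{n\to\infty} n^\alpha\inf_{F\in\mathcal C_R}G_n(T^*,F)=\liminf_{n\to\infty} n^\alpha\,\Gamma_n(\mathcal C_R)$$
*for all but countably many $R$.*

**Remark 4** The classes of densities with $C^s(\mathbb R)$ Hölder norm at most $R$ form an $r$-scale with $r=\lceil s\rceil$, since a tilt multiplies the norm by at most $1+O(\rho)$. The natural exponent $\alpha=1+1/(2s+1)$ is allowed exactly when $r<2s+1/2$, which holds for every $s>1/4$. So one estimator matches the minimax gain, including its constant in the sense of Corollary 1, for all rational $s>1/4$. The constants themselves need not be known.

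## 5 Discussion

Most work on data-driven smoothing of a distribution function concerns the bandwidth of a KDFE. Plug-in rules were developed by Altman and Léger (1995), Polansky and Baker (2000) and Tenreiro (2006). Bowman, Hall and Prvan (1998) obtained a working cross-validation criterion by taking the indicator function of the omitted observation as the proxy. Oryshchenko (2016) selects the kernel order as well.

The closest precedents for Section 4 are Golubev and Levit (1996a, b) and Efromovich (2001). For losses different from ours, they obtain second order minimax results over particular smoothness classes, including adaptive ones. Their estimators and constants are explicit, whereas ours are not. On the other hand, Theorem 3 does not require linear smoothers to be optimal.

Altman and Léger (1997) studied selection between location estimators and showed that root-$n$ convergence defeats leave-one-out cross-validation. Bayle, Janson and Mackey (2025) show that cross-validated inference about two similar estimators can fail even when each is stable. Theorems 1 and 2 describe how small a risk difference between root-$n$ estimators can be exploited by any method in the present problem.

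The main tools are borrowed. The analysis of exponential weights through the identity of Stein (1981) is due to Leung and Barron (2006); see also Dalalyan and Tsybakov (2008). Integration by parts in a random parameter is the basis of the van Trees inequality (Gill and Levit, 1995). Estimating a covariance penalty from injected noise goes back to Breiman (1992) and Ye (1998). Recent versions, which add Gaussian noise to a response or a sufficient statistic, include Oliveira, Lei and Tibshirani (2024) and Liu, Panigrahi and Soloff (2024). Here the noise is a smooth change in the sampling distribution, produced exactly by thinning. Conditionally on that change, the candidates still receive an independent sample from a nearby distribution.

The results have limitations. The power of $\log n$ in Theorem 1 has not been optimized, and the tuning constants were chosen for the proof. We make no claim about performance at moderate sample sizes. The finite sample benchmark uses $m=n-3\lceil n/\log n\rceil$ observations, although this distinction disappears in Theorem 3. Finally, like estimators based on higher order kernels, $\hat T$ need not be monotone.

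## 6 Appendix

We use three standard facts. Let $\hat Q$ be the empirical distribution of $p$ independent observations from $Q$.

- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that $P(\sup|\hat Q-Q|>x)\le2e^{-2px^2}$ (Massart, 1990).
- Bernstein's inequality gives, with probability at least $1-2e^{-\Lambda}$,
$$|(\hat Q-Q)\varphi|\le(2\Lambda\,Q\varphi^2/p)^{1/2}+\Lambda\sup|\varphi|/p .$$
- A sum of independent symmetric unimodal variables is symmetric and unimodal (Wintner, 1938).

**Proof of Theorem 1:** Throughout, $n$ is large and $C$ depends only on $r$ and $A$. A quantity is called *negligible* if it is $O(n^{-p})$ for every $p$, uniformly in $F$, $W$, $M$ and the candidates.

We have $|g_k|\le b$, $\sup|v|\le\sum_j|\theta_j|$ and $D\sigma\le1$. Hence the expressions in $g_k$, $v$ and $Y$ below are bounded, uniformly in $k$, by variables whose second moments grow at most polynomially in $n$. By the Cauchy–Schwarz inequality, events of negligible probability make negligible contributions to their expectations.

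Write $Q=F_v$ and $z=Fe^v$, so that $e^v\,dF=z\,dQ$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(W\,dQ)$. Let $\Omega_1$ be the event
$$\max_j|\theta_j|\le\sigma L^{3/4},\qquad \max_j|\theta_j+\dots+\theta_D|\le\sigma D^{1/2}L^{3/4}.$$
Its complement has probability at most $4D\exp(-L^{3/2}/2)$, which is negligible. On $I_j$ we have $v=\theta_j\psi_j+\sum_{i>j}\theta_i$, and $v$ is constant on each side of $(0,1]$. Thus, on $\Omega_1$,
$$\sup|v|\le D^{-1/2},\qquad \|v\|_r\le CL^{-1/4}\le\rho,\qquad \max_jQ(I_j)\le2A/D. \tag{6.1}$$

*Step 1: Passing to the tilted sample.* Continue the sampling and thinning indefinitely, so that $Z=(Z_1,\dots,Z_N)$ and $\hat k$ are always defined. Let $\nu$ be the index of the $N$th acceptance. Given $\theta$, the accepted values are independent with law $Q$. They are also independent of the acceptance indicators and the rejected values. On $\Omega_1$ the rejection probability is at most $2D^{-1/2}\le\varepsilon/2$. Since $N=n-\ell$, Hoeffding's inequality shows that $P(\nu>n)$ is negligible.

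Put
$$\Xi(t)=\sum_{i=1}^N\{1(Z_i\le t)-Q(t)\},\qquad \Xi'=n(F_n-F)-\Xi .$$
On $\{\nu\le n\}$ the terms containing $Z$ cancel in $\Xi'$. So, given $\theta$, the pair $\big(1(\nu\le n),\,1(\nu\le n)\Xi'\big)$ is independent of $(Z,\hat k)$. Both $\Xi$ and $F_n-F$ have conditional mean zero, whence
$$\big|E[1(\nu\le n)\Xi'(t)\mid\theta]\big|=\big|E[1(\nu>n)\,n(F_n-F)(t)\mid\theta]\big|\le nP(\nu>n\mid\theta).$$
Expanding the squared error of (2.6) now gives
$$G_n(\hat T,F)=-(1-2\varepsilon)(m/n)^2\,\mathcal L+\text{negligible}, \tag{6.2}$$
where
$$\mathcal L=E\Big[z\sum_kw_k\big\{(1-2\varepsilon)\langle e^vg_k,g_k\rangle+2\langle g_k,\Xi\rangle/m\big\}\Big].$$

*Step 2: Integration by parts.* With respect to Lebesgue measure times $F^N$, the density of $(\theta,Z)$ is proportional to
$$\exp\Big(-\sum_j\frac{\theta_j^2}{2\sigma^2}\Big)\prod_{i=1}^N\frac{e^{v(Z_i)}}{z}.$$
Let $\partial_j$ denote differentiation in $\theta_j$ with $Z$ held fixed. The logarithmic derivative of the density is $S_j-\theta_j/\sigma^2$, where $S_j=\sum_{i\le N}\{\psi_j(Z_i)-Q\psi_j\}$. Therefore
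$$E[uS_j]=E[u\theta_j]/\sigma^2-E[\partial_ju] \tag{6.3}$$
whenever $u(\theta,Z)$ is smooth in $\theta$, and $u$ and $\partial_ju$ grow at most exponentially in $\theta$, uniformly in $Z$.

For $t\in I_j$, let $\chi_t(x)=1(x\le t)-\psi_j(x)$. This function vanishes outside $I_j$ and has absolute value at most 1. For $t\in I_j$ define
$$\zeta_i(t)=(Q_i-Q)\chi_t,\qquad \psi_*(t)=\psi_j(t),\qquad Y^\circ(t)=\frac{\theta_j}{m\sigma^2}+\zeta_1(t)+\frac\ell m\{\zeta_2(t)+\zeta_3(t)\}.$$
Then, on $I_j$,
$$\Xi=S_j+m\zeta_1+\ell(\zeta_2+\zeta_3),\qquad Y=\frac{\theta_j}{m\sigma^2}+\zeta_1-\zeta_2 .$$

Let $c_{kj}=\int_{I_j}g_kW\,dQ$. Apply (6.3) to
$$u=z\sum_kw_kc_{kj}=\sum_kw_k\int_{I_j}g_kWe^v\,dF .$$
The functions $g_k$ depend on $Z$ alone, so only $w_k$ and $e^v$ are differentiated. Summing over $j$, we obtain
$$E\Big[z\sum_kw_k\frac{2\langle g_k,\Xi\rangle}m\Big]=E\Big[z\Big\{2\sum_kw_k\langle g_k,Y^\circ-\psi_*/m\rangle+\mathcal E\Big\}\Big], \tag{6.4}$$
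where $\mathcal E=-(2/m)\sum_{j,k}(\partial_jw_k)c_{kj}$.

By (2.4) and (2.5),
$$\partial_jTC(k)=\frac{2\hat c_{kj}}{m\sigma^2},\qquad \hat c_{kj}=\int_{I_j}g_kW\,dQ_3 .$$
Writing $\operatorname{Cov}_w$ for covariance over $k$ under the weights $w$, we get
$$\mathcal E=\frac{4\beta}{m^2\sigma^2}\sum_j\operatorname{Cov}_w(\hat c_{\cdot j},c_{\cdot j})\le\frac{2\beta}{m^2\sigma^2}\sum_kw_k\sum_j(c_{kj}^2+\hat c_{kj}^2). \tag{6.5}$$

The calculation leading to (6.4) also applies when all the weight is placed on a fixed index $i$, in which case $\mathcal E=0$. Let $\xi=Q_1-Q$. Since $E[\Xi/m\mid\theta,Z_1,\dots,Z_m]=\xi$, it yields
$$E[z\langle g_i,Y^\circ\rangle]=E[z\langle g_i,\xi+\psi_*/m\rangle]. \tag{6.6}$$

*Step 3: The validation error.* Define
$$e_k=(1-\varepsilon)\|g_k\|^2+2\langle g_k,Y^\circ\rangle-TC(k).$$
Substituting the definitions gives
$$e_k=-(1-\varepsilon)(Q_3-Q)(Wg_k^2)-2(Q_3-Q)(Wg_kY)+2\langle g_k,\zeta_2\rangle+\frac{2\ell}m\langle g_k,\zeta_2+\zeta_3\rangle .$$

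Put $\Lambda=L^2\log M$, $\tau=\Lambda/(\ell D^2)$ and $\tau_0=b^2\Lambda/\ell$. As $\log M\le D\le2n^{1/3}$, we have
$$\Lambda D\le\ell,\qquad bD\le1,\qquad \tau_0\le\tau\le\Delta/L^2,\qquad \tau_0\le L^7(\log M)/n^2 .$$

By the DKW inequality, outside an event of negligible probability, $\sup|Q_i-Q|\le b$ for $i=1,2,3$. On $\Omega_1$, the bound for $i=3$ gives $Q_3(I_j)\le C/D$. The bounds for $i=1,2$ give $|Y|\le5b$. Indeed, $\psi_j$ is a mixture of indicators of half-lines, so $|(Q_1-Q_2)\chi_t|\le4b$, and $|\theta_j|/(m\sigma^2)\le L^{7/4}D^r/m\le b$.

By Fubini's theorem, $\langle g_k,\zeta_i\rangle=(Q_i-Q)\varphi_k$, where
$$\varphi_k(x)=\int g_k(t)\chi_t(x)W(t)\,dQ(t).$$
This function vanishes outside $(0,1]$. For $x\in I_j$ only $t\in I_j$ contributes, so
$$\varphi_k(x)^2\le Q(I_j)\int_{I_j}g_k^2W\,dQ.$$
On $\Omega_1$ it follows that
$$Q\varphi_k^2\le C\|g_k\|^2/D^2,\qquad \sup|\varphi_k|\le C\|g_k\|/\sqrt D .$$

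Apply Bernstein's inequality to $\varphi_k$ on the second and third subsets, conditionally on $\theta$ and the first subset. Apply it to $Wg_k^2$ and $Wg_kY$ on the third subset, conditionally on $\theta$ and the first two. When $|Y|\le5b$, these last two functions are bounded by $5b^2$ and have second moments at most $25b^2\|g_k\|^2$. The total failure probability, at most $8(M+1)e^{-\Lambda}$, is negligible.

Thus there is an event $\Omega\subset\Omega_1$, with negligible complement, on which the DKW bounds hold and, for all $k$,
$$|\langle g_k,\zeta_2\rangle|+|\langle g_k,\zeta_3\rangle|\le C\sqrt\tau\,\|g_k\|,$$
$$|(Q_3-Q)(Wg_k^2)|+|(Q_3-Q)(Wg_kY)|\le C(\sqrt{\tau_0}\,\|g_k\|+\tau_0).$$
Consequently, on $\Omega$,
$$|e_k|\le\frac\varepsilon4\|g_k\|^2+CL\tau\le\frac\varepsilon4\|g_k\|^2+\frac\Delta2 . \tag{6.7}$$

On the same event, the Cauchy–Schwarz inequality gives
$$\sum_j(c_{kj}^2+\hat c_{kj}^2)\le \frac CD\big\{\|g_k\|^2+Q_3(Wg_k^2)\big\}\le\frac CD(\|g_k\|^2+\tau_0).$$
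Moreover $\beta/(m^2\sigma^2D)=nD^{2r+1}/(L^2m^2)\le C/L^2$. With $\Delta_0=L^5(\log M)/n^2$, (6.5) therefore gives
$$\mathcal E\le CL^{-2}\sum_kw_k\|g_k\|^2+C\Delta_0\quad\text{on }\Omega. \tag{6.8}$$

We also have $e^v\le1+L^{-2}$ on $\Omega_1$, and everywhere
$$2|\langle g_k,\psi_*\rangle|/m\le L^{-2}\|g_k\|^2+L^2/m^2. \tag{6.9}$$
Insert (6.4) in the definition of $\mathcal L$, and use these bounds and $L^{-2}=o(\varepsilon)$. The result is
$$\mathcal L\le E\Big[z\sum_kw_k\Big\{TC(k)+e_k-\frac\varepsilon4\|g_k\|^2\Big\}\Big]+C\Delta_0 . \tag{6.10}$$

*Step 4: Comparison with a fixed candidate.* Let $x_k=TC(k)+\Delta\,1(k\ne0)$. Let $\pi_0=1$ and $\pi_k=e^{-2\beta\Delta}=M^{-2L}$ for $k\ge1$. Then $w_k=\pi_ke^{-\beta x_k}/\mathcal Z$ for a normalizing constant $\mathcal Z$. By Jensen's inequality, for any fixed $i$,
$$\beta\sum_kw_kx_k=\sum_kw_k\log\frac{\pi_k}{w_k}-\log\mathcal Z\le\log\sum_k\pi_k+\beta x_i-\log\pi_i .$$
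Since $\sum_k\pi_k\le1+2^{1-2L}\le1+1/n$, this gives
$$\sum_kw_kTC(k)+(1-w_0)\Delta\le TC(i)+3\Delta\,1(i\ne0)+\frac1{n\beta}. \tag{6.11}$$

We claim that, on $\Omega$,
$$\sum_kw_k\Big(e_k-\frac\varepsilon4\|g_k\|^2\Big)\le e_i+\frac\varepsilon4\|g_i\|^2+(1-w_0)\Delta+\Delta\,1(i\ne0). \tag{6.12}$$
If $i\ne0$, then (6.7) shows that the left side is at most $\Delta/2$ and the right side is at least $\Delta/2$. If $i=0$, the left side is at most
$$w_0e_0+(1-w_0)\Delta/2\le e_0+(1-w_0)(|e_0|+\Delta/2),$$
and (6.7) again gives the claim.

Add (6.11) and (6.12), substitute in (6.10), and note that $1/(n\beta)\le\Delta_0$. Write $\Delta_i=\Delta$ for $i\ne0$, so that $\Delta_0\le\Delta_i$. Then
$$\mathcal L\le E\Big[z\Big\{\Big(1-\frac{3\varepsilon}4\Big)\|g_i\|^2+2\langle g_i,Y^\circ\rangle\Big\}\Big]+C\Delta_i .$$
By (6.6) and (6.9),
$$\mathcal L\le E\big[z\{\|\xi+g_i\|^2-\|\xi\|^2\}\big]+C\Delta_i .$$

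We may assume that $\gamma_i>-\infty$. If $\sup|\xi|\le b$, the clipping interval contains $-\xi(t)$ for every $t$. In that case $|\xi+g_i|\le|T_i(Z_1,\dots,Z_m)-Q|$ pointwise. The complementary event has negligible conditional probability given $\theta$, and $E(\|\xi\|^2\mid\theta)=V_1(Q)/m$. So, on $\Omega_1$,
$$E\big[\|\xi+g_i\|^2-\|\xi\|^2\mid\theta\big]\le-G_m(T_i,Q)+\text{negligible}\le-\gamma_i+\text{negligible},$$
where the last inequality uses (6.1). Returning to (6.2),
$$G_n(\hat T,F)\ge(1-2\varepsilon)(m/n)^2E[z1_{\Omega_1}]\,\gamma_i-C\Delta_i .$$
By (6.1), the coefficient of $\gamma_i$ is $1-8\varepsilon+o(\varepsilon)$, which lies in $[1-9\varepsilon,1]$. This proves (2.7) and (2.8). ∎

**Proof of Theorem 2:** We construct a prior under which every estimator has small average gain, while the best of $M$ candidates has a much larger average local gain.

We shall choose first a large integer $a$, then a small $\eta\le1/(200a^2)$, and finally $n_0$. Other constants, including those implied by $O(\cdot)$, depend only on $r$. Put
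$$H=\eta/d,\qquad B=\max\{1,\min(\lfloor\log_2M\rfloor,\lfloor\eta d\rfloor)\},\qquad s=a/\sqrt{nH}.$$
Since $d^3\le1+n$, we have $s\to0$ uniformly in $\rho$. Also $BH\le\eta$ and $Bs\le\max(s,a\sqrt{2\eta})$.

Divide $(1-BH,1]$ into blocks $J_p=(x_p,x_p+H]$, $p=1,\dots,B$. Divide each block, from left to right, into $a^2$ equal half-open cells $J_{p,i}$. Let $F_\theta$, with density $f_\theta$, be the uniform distribution on $(1-BH,\,2-BH]$ tilted by
$$\sum_{p=1}^B\Big\{\theta_{p,0}\,1(x\le x_p)+\sum_{i=1}^{a^2}\theta_{p,i}\,1(x\in J_{p,i})\Big\}.$$
Under the prior, the variables $\theta_{p,0}/s$ and $\theta_{p,i}/(as)$, $i\ge1$, are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. For large $n$ the tilt is bounded by $(B+a)s\le0.2$, so $F_\theta\in\mathcal F_2$.

*Step 1: The average gain of any estimator.* We may suppose that $T$ is nonrandomized and takes values in $[0,1]$. Write $T=F_n+g$.

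Fix $t\in J_{p,i}$, and let $y$ be the left endpoint of this cell. Let $\partial=\sum_{j=0}^{i-1}\partial/\partial\theta_{p,j}$. On the support of $f_\theta$,
$$\partial\log f_\theta(x)=1(x\le y)-F_\theta(y).$$
Let $S_t$ be $-\partial$ applied to the logarithm of the prior density. By independence,
$$ES_t^2\le\frac{\pi^2}{s^2}+a^2\frac{\pi^2}{(as)^2}=\frac{2\pi^2nH}{a^2}.$$
The prior density vanishes on the boundary of its support. Integrating by parts under the joint law of $\theta$ and the data gives
$$E\big[g(t)f_\theta(t)\{n(F_n-F_\theta)(y)-F_\theta(y)-S_t\}\big]=0 .$$
Hence $E[g(t)f_\theta(t)(F_n-F_\theta)(t)]=E[g(t)f_\theta(t)R_t]$, where
$$R_t=\frac{S_t+F_\theta(y)}n+(F_n-F_\theta)(t)-(F_n-F_\theta)(y).$$
For large $n$,
$$ER_t^2\le3\Big(\frac{2\pi^2H}{na^2}+\frac1{n^2}+\frac{2H}{na^2}\Big)\le\frac{CH}{na^2}.$$
Using $-g^2-2gR_t\le R_t^2$ and $f_\theta\le2$, we obtain
$$E\,G_n(T,F_\theta)=-\int_{1-BH}^1E\big[f_\theta(t)\{g(t)^2+2g(t)R_t\}\big]\,dt\le\frac{C_1BH^2}{na^2}. \tag{6.13}$$

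*Step 2: The candidates.* Let $u$ be the Legendre polynomial of degree $r$ on $(0,1]$, normalized by $\int u^2=1$ and extended by zero. It is orthogonal to all polynomials of degree less than $r$. In particular, $U(y)=\int_0^yu$ vanishes outside $(0,1)$. Let $\omega=\int U^2>0$, and put
$$u_p(x)=u\Big(\frac{x-x_p}H\Big),\qquad U_p(x)=U\Big(\frac{x-x_p}H\Big).$$
For each subset $\mathcal S$ of $\{1,\dots,B\}$, define
$$T_{\mathcal S}=F_m-\sum_{p\in\mathcal S}(F_mu_p)\,U_p .$$
There are $2^B\le M$ such estimators, and we repeat some of them if necessary.

The $U_p$ are supported on different blocks. So for any distribution $P$ with a density, $G_m(T_{\mathcal S},P)=\sum_{p\in\mathcal S}\Phi_p(P)$, where, with $\mu_p=Pu_p$,
$$\Phi_p(P)=\frac2m\int U_p(t)\Big\{\int_{-\infty}^tu_p\,dP-\mu_pP(t)\Big\}dP(t)-\Big\{\mu_p^2+\frac{Pu_p^2-\mu_p^2}m\Big\}PU_p^2 .$$

Take $P=(F_\theta)_v$ with $\|v\|_r\le\rho$. On $J_p$ its density is $\lambda_pe^{\vartheta+\bar v}$. Here $\lambda_p\in[e^{-3},e^3]$ is a constant, $\vartheta=\theta_{p,i}$ on $J_{p,i}$, and $\bar v=v-v(x_p)$. For large $n$, $|\vartheta|\le as\le\eta$ and $|\bar v|\le H\le\eta$. The density on $J_p$ is therefore $\lambda_p(1+O(\eta))$. It follows that
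$$\int_{-\infty}^tu_p\,dP=\lambda_pH\{U_p(t)+O(\eta)\},\qquad \mu_p=O(\eta H),$$
$$Pu_p^2=\lambda_pH\{1+O(\eta)\},\qquad PU_p^2=\lambda_pH\{\omega+O(\eta)\}.$$
For small $\eta$, and because $m\le n$,
$$\Phi_p(P)\ge\frac{\lambda_p^2H^2(\omega-C\eta)}m-C_2H\mu_p^2\ge\frac{2c_2H^2}n-C_2H\mu_p^2 . \tag{6.14}$$

We need a sharper bound on $\mu_p$. Write
$$e^{\vartheta+\bar v}=e^{\bar v}+\vartheta+O\big(|\vartheta|(|\vartheta|+|\bar v|)\big).$$
The $r$th derivative of $e^{\bar v}$ is $O(\rho)$. Taylor's theorem and orthogonality thus give $\int u_pe^{\bar v}\,dx=O(\rho H^{r+1})$. Now
$$\rho H^{r+1}\le\eta^{r+1/2}\sqrt{H/n},\qquad Has=a^2\sqrt{H/n}.$$
With $\Theta_p=\int u_p\vartheta\,dx$, we conclude that
$$|\mu_p|\le C\big(|\Theta_p|+a^2\eta\sqrt{H/n}\big). \tag{6.15}$$

Call block $p$ *good* if $|\Theta_p|\le\delta\sqrt{H/n}$. This property does not involve $v$. Choose $\delta=\delta(r)\in(0,1)$ small, and require $a^2\eta\le\delta$. By (6.14) and (6.15), a good block then has $\Phi_p(P)\ge c_2H^2/n$ for every $v$ with $\|v\|_r\le\rho$. Taking $\mathcal S$ to be the set of good blocks gives
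$$\max_{\mathcal S}G_m^{r,\rho}(T_{\mathcal S},F_\theta)\ge\frac{c_2H^2}n\,\#\{\text{good blocks}\}. \tag{6.16}$$

*Step 3: Counting good blocks.* The variable $\Theta_p=\sum_{i\ge1}\theta_{p,i}\int_{J_{p,i}}u_p$ is symmetric and unimodal. By the Cauchy–Schwarz inequality, its variance is at most
$$(as)^2\,\frac{H}{a^2}\int u_p^2=\frac{a^2H}{n}.$$
Chebyshev's inequality gives $|\Theta_p|\le2a\sqrt{H/n}$ with probability at least $3/4$. The distribution function of $|\Theta_p|$ is concave on $[0,\infty)$, so each block is good with probability at least $3\delta/(8a)$.

The right side of (6.16) therefore has expectation at least $c_3BH^2/(na)$. Choose $a\ge2C_1/(\kappa c_3)$. Comparison with (6.13) shows that, for some $\theta$,
$$\kappa\max_{\mathcal S}G_m^{r,\rho}(T_{\mathcal S},F_\theta)-G_n(T,F_\theta)\ge\frac{\kappa c_3BH^2}{2na}.$$
The theorem follows because $H=\eta/d$ and $B\ge(\eta/2)\min(\log M,d)$. ∎

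**Proof of Theorem 3 and Corollary 1:** Let $U^0$ be the EDF. At sample size $n$, let $U^j$ be the procedure of order $j$ with default $U^{j-1}$ and other candidates $T_1,\dots,T_n$, averaged over its randomization. Thus $M=n$, and the condition on $M$ in Theorem 1 holds for each fixed $j$ when $n$ is large.

Fix $J\ge2$, and let $r,k\le J$ and $F\in\mathcal F_J$. Apply (2.8) successively to $U^J,\dots,U^{r+1}$, and then apply (2.7) to $U^r$. Use radius $J^{-2}$ each time.

Tilts compose, since $(F_v)_w=F_{v+w}$. Every distribution that arises is therefore a tilt of $F$ by a function whose $\|\cdot\|_r$ norm is at most $1/J$, and it belongs to $\mathcal F_{e^2J}$. The sample size is reduced at most $J$ times, each time by a factor tending to 1. For $0\le x\le1$, the map $\gamma\mapsto\gamma-x\gamma^+$ is nondecreasing and 1-Lipschitz, so the inequalities can be composed and their remainders added.

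Hence there is $N_J$ such that, for all $n\ge N_J$, $r,k\le J$ and $F\in\mathcal F_J$,
$$G_n(U^J,F)\ge\gamma-\frac{\gamma^+}J-\frac{(\log n)^7}{n^{1+2/(2r+1)}},\qquad \gamma=G_{n'}^{r,1/J}(T_k,F). \tag{6.17}$$
Here $n'$ depends only on $n,r,J$ and satisfies $(1-1/J)n\le n'\le n$. Using (2.8) at all $J$ levels, and enlarging $N_J$ if necessary, we also have
$$G_n(U^J,F)\ge-(\log n)^7/n^2. \tag{6.18}$$

Take the $N_J$ strictly increasing, and let $J(n)=\max\{J:N_J\le n\}$. Define $T^*$ to be $U^{J(n)}$ at sample size $n\ge N_2$, and the EDF otherwise. Then $J(n)\to\infty$.

For fixed $A,k,r,\rho$, eventually $J(n)\ge\max(A,k,r,1/\rho)$. We may then replace $\gamma$ in (6.17) by the smaller quantity $G_{n'}^{r,\rho}(T_k,F)$. Take the infimum over $\mathcal C$, multiply by $n^\alpha$, and use $n'/n\to1$. This proves the first assertion of Theorem 3, and (6.18) proves the second.

For the corollary, choose for each scale and each rational $R'>0$ an estimator whose smallest gain over $\mathcal C_{R'}$ is at least $\Gamma_n(\mathcal C_{R'})-n^{-2}$ for every $n$. Apply Theorem 3 to this countable list.

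Let $\phi(R)=\liminf n^\alpha\Gamma_n(\mathcal C_R)$, which is a nonincreasing function with values in $[0,\infty]$. For rational $R'>R$, the definition of a scale and the fact that $\alpha<2$ give
$$\phi(R')\le\liminf_{n\to\infty} n^\alpha\inf_{F\in\mathcal C_R}G_n(T^*,F)\le\phi(R).$$
A monotone function is right continuous at all but countably many points. Letting $R'\downarrow R$ completes the proof. ∎
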